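# Coarse graining without an oracle: a converse to data processing in Gaussian linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes-optimal learner cannot gain from a lossy transformation of its data. We prove converses to this statement for linear regression with Gaussian features, iid centered coefficients with finite moments, and proportionally many features and samples. Our transformations run in polynomial time and use the training data and population parameters, but never the true coefficients. First, for any well-conditioned feature covariance, deleting features improves optimally tuned ridge regression if and only if the coefficient distribution is non-Gaussian. Deleting a small fraction $q$ then gains at least order $q\sqrt{\log(1/q)}$. Second, for isotropic features and a mild condition on the prior, deletion improves every smooth, strongly convex, separable penalty whose risk exceeds that of Bayesian approximate message passing. Wherever message passing is optimal, such a learner is therefore immune to deletion exactly when it is Bayes optimal. Third, for isotropic features and bounded coefficients, ridge regression on a bounded number of nested feature averages comes arbitrarily close to the message-passing risk.

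---

Processing a dataset cannot add information to it [1], so it cannot help a learner that already uses the data optimally. Practical learners are another matter, and discarding part of the data sometimes makes them better [2,3]. Nguyen, Schwab and Ngampruetikorn [4] recently reproduced this effect in a solvable model. They coarse grain the features of a high-dimensional regression before fitting. Removing the features with the smallest true coefficients lowers the risk, even when the ridge penalty is tuned optimally.

That scheme, however, is designed by an oracle. A filter built from the true coefficients tells the learner something that the training data do not, and the gain could be nothing more than this leak. For Gaussian coefficients it is exactly that. Tuned ridge regression is then the posterior mean, so no data-driven transformation can improve it, and yet the oracle filter does. Reference [4] leaves data-driven schemes and anisotropic features open. Behind both lies a basic question: can a well-regularized learner gain by discarding data when the choice must be made from those same data?

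Here we show that it can, unless it is already optimal. We prove this for ridge regression with correlated Gaussian features (Theorem 1). We then prove it for all smooth, strongly convex, separable penalties with isotropic features, outside the computationally hard phase (Theorem 2). Finally, for isotropic features and bounded coefficients, we show that averaging features recovers the whole gap between ridge regression and message passing (Theorem 3).

We observe
$$y=X\beta+\sigma\varepsilon, \tag{1}$$
where $X\in\mathbb R^{N\times P}$ has iid rows with law $\mathcal N(0,\Sigma/N)$, $\varepsilon$ is standard Gaussian and $\sigma>0$. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$. The $\beta_j$ are iid with a law $\pi$ of mean zero, unit variance and finite moments of all orders. We let $P,N\to\infty$ with $P/N\to\gamma\in(0,\infty)$.

The learner returns
$$b=\arg\min_{b}\ \tfrac12|y-Xb|^2+\sum_j\rho(b_j). \tag{2}$$
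We call $\rho$ *admissible* if $\rho''$ is Lipschitz, bounded, and bounded below by a positive constant. Ridge regression has $\rho(t)=\lambda t^2/2$, and the choice $\lambda=\sigma^2$ is optimal among all linear estimators. The loss and risk are
$$\ell(b)=(b-\beta)^{\mathsf T}\Sigma(b-\beta),\qquad R(b)=\mathbf E\,\ell(b)/P .$$
Up to a factor $\gamma$, this is the prediction risk of Ref. [4].

Deleting a set $S$ of features and refitting gives $b^S$, the minimizer of (2) subject to $b_S=0$. A *rule* chooses the coarse graining from $(X,y)$, independent randomness and the population parameters $(\pi,\sigma,\Sigma)$. No rule can beat the posterior mean, whose risk we call $R_{\rm Bayes}$.

Table I lists the main symbols. We write $|\cdot|$ for the Euclidean or operator norm, $\mathsf g$ for a standard normal variable, and "whp" for "with probability tending to one". Positive constants $c,C$ may change from line to line. They never depend on $P$ or on the tuning parameters $\delta,s,T$ below.

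*Table I. Main symbols.*

| Symbol | Description |
|---|---|
| $\pi,\ \rho$ | Coefficient law and penalty |
| $b,\ b^S$ | Fit before and after deleting $S$ |
| $G$ | Inverse Hessian of (2) at $b$ |
| $A,\ \delta$ | Candidates for deletion, and the probability of deleting each |
| $m,\ R_*$ | Message-passing estimate and its limiting risk |

We begin with ridge regression.

**Theorem 1.** *Let $\pi$ be non-Gaussian and fix $\lambda>0$. There are $c,q_0>0$ such that, for each $q\in(0,q_0)$, a polynomial-time rule deletes on average at most $(q+o(1))P$ features and achieves*
$$R(b^S)\le R(b)-c\,q\sqrt{\log(1/q)}+o(1).$$
*If $\pi$ is Gaussian and $\lambda=\sigma^2$, no rule lowers the risk.*

The proof needs two ingredients. The first says that deletions barely interact once they are randomly thinned. For a vector $t$, let $t_S$ be its restriction to $S$, padded with zeros when necessary.

**Lemma 1.** *Let $S$ contain each element of a fixed set $A$ independently with probability $\delta$. Let $O$ be symmetric with zero diagonal, let $G$ be positive definite, and put $\hat t_j=t_j/G_{jj}$. Then*
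$$\mathbf E|(Ot_S)_S|^2\le2\delta^2|O|^2|t_A|^2,\qquad \mathbf E|G_{SS}^{-1}t_S-\hat t_S|^2\le C\delta^2|t_A|^2,$$
*where $C$ is polynomial in $|G|$ and $|G^{-1}|$.*

*Proof.* Since $O_{jj}=0$, the event $j\in S$ is independent of $(Ot_S)_j$. The first expectation is therefore at most
$$\delta\sum_j\Big[\delta^2(Ot_A)_j^2+\delta\sum_{k\in A}O_{jk}^2t_k^2\Big],$$
which gives the first bound. If $O$ is the off-diagonal part of $G$, then $G_{SS}^{-1}t_S-\hat t_S=-G_{SS}^{-1}(O\hat t_S)_S$. This gives the second. ∎

The second ingredient is a direction in sample space that detects the error of ridge regression. For ridge, $G=(X^{\mathsf T}X+\lambda)^{-1}$. Let $r=y-Xb$.

**Lemma 2.** *If $\pi$ is non-Gaussian, one can compute in polynomial time a vector $w\perp r$ with $|w|^2=N$ such that, whp,*
$$w^{\mathsf T}XG\Sigma(b-\beta)\ge cN,\qquad w^{\mathsf T}\varepsilon=o(N).$$
*This holds uniformly over $\Sigma$. It remains true if $y$ is first perturbed by a vector whose norm is bounded in probability.*

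*Proof.* Fix a large constant $\vartheta$, and let $p_0$ be the density of $\beta_1+\vartheta\mathsf g$. Consider the functionals
$$f\mapsto\mathbf Ef'(\beta_1+\vartheta\mathsf g),\qquad f\mapsto\mathbf E\beta_1f(\beta_1+\vartheta\mathsf g).$$
They integrate $f$ against $-p_0'(u)$ and $up_0(u)+\vartheta^2p_0'(u)$, respectively. They are proportional only if $p_0$, and hence $\pi$, is Gaussian. So we can choose a smooth, compactly supported $f$ for which the first is $0$ and the second is $1$.

Condition on $X$. Whp $|X|\le C$, and all entries of $\Sigma^{-1}X^{\mathsf T}X-I$ and $\Sigma^{-1}X^{\mathsf T}$ are $O(\sqrt{\log N/N})$. Put $u=\Sigma^{-1}X^{\mathsf T}y+\varepsilon'$, where $\varepsilon'$ has independent centered Gaussian entries. Then $u=B\chi$ with $|B|\le C$, where $\chi$ lists $\beta$, $\varepsilon$ and the standardized entries of $\varepsilon'$.

Choose the variances of $\varepsilon'$ so that every $u_k-B_{kk}\beta_k$ has variance $\vartheta^2$. By the Lyapunov central limit theorem, $(\beta_k,u_k)$ converges in law to $(\beta_1,\beta_1+\vartheta\mathsf g)$, uniformly in $k$. We claim that, for matrices $K_1,K_2$ of bounded norm that depend only on $X$,
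$$P^{-1}f(u)^{\mathsf T}(K_1\beta+K_2\varepsilon)=P^{-1}\operatorname{Tr}K_1+o(1) \tag{3}$$
in probability. Write $K\chi=K_1\beta+K_2\varepsilon$.

For the mean, $\mathbf E\beta_kf(u_k)\to1$. For any other entry $\chi_l$ of $\beta$ or $\varepsilon$, Taylor expansion gives
$$\mathbf E\chi_lf(u_k)=B_{kl}\,\mathbf Ef'(u_k)+O(B_{kl}^2)=o(|B_{kl}|),$$
uniformly in $k$ and $l$. These terms are negligible because $\sum_l|K_{kl}B_{kl}|\le C$.

For the variance, changing $\chi_l$ by $t$ changes $f(u)^{\mathsf T}K\chi$ by at most $C(|t|+t^2)$ times
$$|(K^{\mathsf T}f(u))_l|+|(B^{\mathsf T}[f'(u)\circ K\chi])_l|+\sum_kB_{kl}^2|(K\chi)_k|+1 .$$
The matrix $(B_{kl}^2)$ has bounded row and column sums, hence bounded norm. The squares of these expressions therefore sum over $l$ to at most $C(P+|\chi|^2)$. Since all moments are finite, the Efron–Stein inequality gives vanishing variance. This proves (3).

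Now let $M=XG\Sigma G-tXG$, with $t$ chosen so that $M$ is Frobenius-orthogonal to $XG$. Then $|t|\le|\Sigma G|$, so $|M|\le C$. Put $w_0=-Mf(u)$. Up to terms linear in $\varepsilon$, we have $r=\lambda XG\beta$ and $b-\beta=-\lambda G\beta$. Equation (3) thus gives
$$w_0^{\mathsf T}r=o(N),\qquad w_0^{\mathsf T}\varepsilon=o(N),\qquad w_0^{\mathsf T}XG\Sigma(b-\beta)=\lambda|M|_F^2+o(N).$$

To bound $|M|_F$ from below, let $\mu=\operatorname{Tr}\Sigma/N$ and $X_3=XX^{\mathsf T}X-X\Sigma-\mu X$. Then
$$(XX^{\mathsf T}+\lambda)\,M\,G^{-1}=X\big[(1-t)\Sigma-t(\lambda+\mu)\big]-tX_3. \tag{4}$$
Wick's formula gives
$$\mathbf E(X^{\mathsf T}X)^2=(1+1/N)\Sigma^2+\mu\Sigma,$$
$$\mathbf E\operatorname{Tr}(X^{\mathsf T}X)^3=\operatorname{Tr}\Sigma^3+3\mu\operatorname{Tr}\Sigma^2+\mu^2\operatorname{Tr}\Sigma+O(1).$$
Normalized traces of such polynomials concentrate, by the Gaussian Poincaré inequality. Up to errors $o(P)$, the matrix $X_3$ is therefore orthogonal to $X$ and $X\Sigma$, and $|X_3|_F^2=\mu\operatorname{Tr}\Sigma^2$. The first term on the right of (4) has squared norm at least $cP$ when $|t|$ is small, and the second does otherwise. Hence $|M|_F^2\ge cP$ whp.

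Finally, whp $|r|^2\ge cN$ and $cN\le|w_0|^2\le CN$. Projecting $w_0$ onto $r^\perp$ and normalizing gives $w$; in degenerate cases take any vector of norm $\sqrt N$ in $r^\perp$. The last assertion holds because $w_0$, $r$ and $b$ are Lipschitz in $y$. ∎

*Proof of Theorem 1.* In the Gaussian case $b$ is the posterior mean, so assume that $\pi$ is non-Gaussian. Constrained minimization of a quadratic gives [5]
$$b^S=b-G_{\cdot S}\,\alpha,\qquad \alpha=G_{SS}^{-1}b_S .$$
With $e=G\Sigma(b-\beta)$ and $H=G\Sigma G$, the gain from deletion is $2e_S^{\mathsf T}\alpha-\alpha^{\mathsf T}H_{SS}\alpha$. For a single feature it is
$$\Gamma_j=2a_je_j-H_{jj}a_j^2,\qquad a_j=b_j/G_{jj}.$$

We choose a candidate set $A$ from the data and delete each candidate with probability $\delta$. Apply Lemma 1 to $G$ and to the off-diagonal part of $H$. The Cauchy–Schwarz inequality and the bounded moments of $|X|$ then give
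$$R(b)-R(b^S)\ge\delta\,\mathbf E[1_{j\in A}\Gamma_j]-C\delta^{3/2}. \tag{5}$$
From here on, $j$ is uniform on $\{1,\dots,P\}$.

To study $\Gamma_j$ we leave feature $j$ out, as in Ref. [6]. Let $x_j$ be its column. Let $X',G',b',r'$ refer to the fit without it, with $b'_j=0$. Block inversion gives $a_j=x_j^{\mathsf T}r'$ and $b=b'+a_jG_{\cdot j}$. It also gives
$$\Gamma_j=2G_{jj}a_jV+H_{jj}a_j^2\ge2G_{jj}a_jV, \tag{6}$$
where
$$V=[\Sigma(b'-\beta)]_j-x_j^{\mathsf T}W,\qquad W=X'G'[\Sigma(b'-\beta)]_{-j}.$$
Since $V=(e_j-a_jH_{jj})/G_{jj}$, both $a_j$ and $V$ have bounded second moments.

Regress $x_j$ on the other columns at the population level, writing $x_j=X'c_j+\omega z$. Here $\omega^2=1/(\Sigma^{-1})_{jj}$, and $z\sim\mathcal N(0,I/N)$ is independent of $X'$ and can be computed from $X$.

Apply Lemma 2 to $(X',y)$, treating $x_j\beta_j$ as the perturbation of $y$. The vector $W$ differs from the one in the lemma by a term of norm $O(|\beta_j|)$. We obtain $w\perp r'$ with $|w|^2=N$ and, whp, $w^{\mathsf T}W\ge cN$ and $w^{\mathsf T}\varepsilon=o(N)$. Our rule declares $j$ a candidate if
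$$1\le a_j\le2\qquad\text{and}\qquad z^{\mathsf T}w\le-T .$$

Condition on the $\sigma$-field $\mathcal F$ generated by $X'$, $y$, $\beta$ and the noise used to build $w$. The vector $n=\omega\beta_jz+\sigma\varepsilon$ is $\mathcal F$-measurable, and Gaussian conditioning gives
$$z=\frac{\omega\beta_j\,n}{N\sigma^2+\omega^2\beta_j^2}+\iota\tilde z,\qquad \iota^2=\frac{N\sigma^2}{N\sigma^2+\omega^2\beta_j^2},$$
with $\tilde z\sim\mathcal N(0,I/N)$ independent of $\mathcal F$. Thus $\zeta=\tilde z^{\mathsf T}w$ is standard normal, and $z^{\mathsf T}w-\zeta\to0$ in probability. Moreover,
$$V=V'-\Theta\zeta,\qquad \Theta=\omega\iota\,w^{\mathsf T}W/N,$$
where $\zeta$ is independent of $(\mathcal F,a_j,V')$ because $w\perp r'$. In particular, $\mathbf EV'^2+\mathbf E\Theta^2=\mathbf EV^2\le C$.

Given $\mathcal F$, the variable $a_j$ is Gaussian. Its variance lies in $[c,C]$ whp and its mean is bounded in $L^2$, so $\Pr(1\le a_j\le2)\ge c$. Also $G_{jj}\le1/\lambda$ always, and whp $G_{jj}\ge c$ and $\Theta\ge c$.

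By the second-moment bounds, replacing $z^{\mathsf T}w$ by $\zeta$ in the rule, or ignoring events of vanishing probability, changes the expectation of the right side of (6) on $\{j\in A\}$ by $o(1)$. With $\Phi$ the normal distribution function, we get
$$\mathbf E[1_{j\in A}\Gamma_j]\ge\Phi(-T)\,(cT-C)-o(1),\qquad \Pr(j\in A)\le\Phi(-T)+o(1).$$

Choose $T$ so that $\Phi(-T)^3=q$, and set $\delta=\Phi(-T)^2$. The expected fraction deleted is at most $q+o(1)$. By (5), the gain is at least $q(cT-C)-o(1)$. Since $T\ge c\sqrt{\log(1/q)}$, the theorem follows. ∎

This gain is not explained by relevance. For isotropic features, the tuned risk in Ref. [4] is a smooth function of the fractions of features and signal retained. Its oracle high-pass filter therefore gains only $O(q)$, and the data-driven rule beats it for small $q$. If the coefficients are $\pm1$, all features are equally relevant and deletion by relevance only hurts. Theorem 1 still applies.

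One might suspect that a better penalty would absorb the gain. To settle this we specialize to $\Sigma=I$. We also assume that, for each $t>0$, $\operatorname{Var}(\beta_1\mid\beta_1+t\mathsf g=u)$ is bounded in $u$. This covers compactly supported laws, log-concave laws and finite Gaussian mixtures.

Let $\operatorname{mmse}(t)$ be the mean of this conditional variance, and let $\tau$ be the largest solution of
$$\tau^2=\sigma^2+\gamma\operatorname{mmse}(\tau). \tag{7}$$
Bayesian approximate message passing (AMP) attains the risk $R_*=\operatorname{mmse}(\tau)$ [7]. When (7) has a single solution, $R_{\rm Bayes}\to R_*$ [8,9]. We refer to parameters where this convergence fails as the *hard phase*.

Let $p$ be the density of $U=\beta_1+\tau\mathsf g$, and put $\psi=-p'/p$. The function $\eta(u)=\mathbf E[\beta_1\mid U=u]=u-\tau^2\psi(u)$ is Lipschitz and strictly increasing. By (7), $\gamma\,\mathbf E\eta'(U)=1-\sigma^2/\tau^2$.

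**Theorem 2.** *Let $\Sigma=I$, assume the bound on the conditional variance, and let $\rho$ be admissible. Then $R(b)$ converges to a limit $R_\rho\ge R_*$. If $R_\rho>R_*$, a polynomial-time deletion rule achieves*
$$\lim R(b^S)<R_\rho .$$
*Outside the hard phase, deletion can therefore lower the limiting risk if and only if the learner is not asymptotically Bayes optimal. Moreover, $R_\rho>R_*$ for every admissible $\rho$ if $p$ is not log-concave or if $\pi$ has compact support.*

We use state evolution in the following general form [7,10–12]. A *program* is a fixed finite sequence of vectors built from $\beta$, $\varepsilon$ and iid uniform coins. The allowed operations are Lipschitz coordinatewise maps and multiplication by $X$ or $X^{\mathsf T}$. The joint empirical laws of the coordinates converge in probability, in the Wasserstein distance $W_2$. The limits are random variables, denoted by the same letters, that obey
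$$Xf=Y_f+\gamma\sum_w\mathbf E\Big[\frac{\partial f}{\partial Z_w}\Big]w,\qquad X^{\mathsf T}w=Z_w+\sum_f\mathbf E\Big[\frac{\partial w}{\partial Y_f}\Big]f. \tag{8}$$
The sums run over vectors multiplied earlier. The families $(Y_f)$ and $(Z_w)$ are centered Gaussian and independent of the initial variables, with $\mathbf EY_fY_{f'}=\gamma\,\mathbf Eff'$ and $\mathbf EZ_wZ_{w'}=\mathbf Eww'$. For limit variables, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm.

Call a vector *regular* if programs approximate it to any accuracy in the norm $|\cdot|/\sqrt P$. By Gaussian integration by parts, the sums in (8) are given by the adjoints of $w\mapsto Z_w$ and $f\mapsto Y_f$. They are continuous in $L^2$, and $|X|\le C$ whp, so (8) extends to regular vectors.

Regular vectors are closed under Lipschitz maps. They are also closed under multiplication by bounded functions of regular vectors that are continuous almost everywhere under the limit law. This follows by Lipschitz approximation and the uniform integrability implied by $W_2$ convergence.

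Call a regular vector *observable* if its approximating programs use only $X^{\mathsf T}y$, coins, Lipschitz maps and multiplication by $X^{\mathsf T}X$. Gradient descent converges geometrically on strongly convex problems, so $b$ is observable. The same argument covers $G$ applied to an observable vector, and covers $b^S$ for the set $S$ used below.

Write $Z_0=Z_{\sigma\varepsilon}$ and $Z[f]=Z_{Y_f}$. The AMP iterates are observable, with limits
$$m_0=0,\qquad U_t=\beta+Z_0+Z[\beta-m_t],\qquad m_{t+1}=\mathbf E[\beta\mid U_t].$$
The variances $\tau_t^2$ of $U_t-\beta$ decrease to $\tau^2$. Induction on $t'$ gives $\operatorname{Cov}(U_{t'}-\beta,U_t-\beta)=\tau_t^2$ for $t'\le t$, so $U_t$ converges in $L^2$. Running AMP for a slowly growing number of steps thus yields observable vectors with limits
$$U=\beta+Z_0+Z[\beta-m],\qquad m=\eta(U).$$

**Lemma 3.** *The limits of observable vectors lie in a space $\mathcal O$ with the following properties. It is the $L^2$ space of a $\sigma$-field, it contains $U$, and it is closed under $Z$. The family $(Z[f])_{f\in\mathcal O}$ is independent of $(\beta,U)$ and the coins. For $f\in\mathcal O$, with $Z^*$ the adjoint of $Z$ on $\mathcal O$ and $\psi=\psi(U)$,*
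$$\langle f,\beta-m\rangle=0,\qquad X^{\mathsf T}(y-Xm)=\sigma^2\psi, \tag{9}$$
$$X^{\mathsf T}Xf=(I+Z)(I+Z^*)f+\gamma\tau^2\langle\psi,f\rangle\,\psi. \tag{10}$$

*Proof.* We adapt the orthogonalization idea of Refs. [11,13]. Let $\mathcal F_0$ be generated by $U$ and the coins. Let $\mathcal F_{k+1}$ add $Z[f]$ for all $f\in L^2(\mathcal F_k)$.

Suppose $\mathbf E[\beta\mid\mathcal F_k]=m$, which is true for $k=0$. Each added $Z[f]$ then has covariance $\gamma\langle f,\beta-m\rangle=0$ with $U-\beta$. The added variables are therefore jointly independent of $(\beta,U)$ and the coins, and $\mathbf E[\beta\mid\mathcal F_{k+1}]=m$. Take $\mathcal O=L^2(\mathcal F_\infty)$.

Let $f$ be a Lipschitz function of $U$, the coins and $Z[f_1],\dots,Z[f_k]$. Integration by parts gives $Z^*f=\gamma\sum_i\mathbf E[\partial_if]f_i$ and $\mathbf E\,\partial_Uf=\langle\psi,f\rangle$. By (8),
$$Xf=Y_{f+Z^*f}+\gamma\langle\psi,f\rangle(\sigma\varepsilon+Y_{\beta-m}).$$
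Also $X^{\mathsf T}Y_h=Z[h]+h$ and $X^{\mathsf T}(\sigma\varepsilon+Y_{\beta-m})=U-m=\tau^2\psi$. This proves (10) on a dense set, hence on $\mathcal O$.

Finally, $X^{\mathsf T}y=U+Z[m]\in\mathcal O$, so observable limits stay in $\mathcal O$. Since $Z^*m=0$, Eq. (10) gives $X^{\mathsf T}(y-Xm)=\tau^2(1-\gamma\mathbf E\eta')\psi=\sigma^2\psi$. ∎

*Proof of Theorem 2.* All normalized losses below have bounded second moments, so their convergence in probability implies convergence of the risks.

We first identify the limit of $b$. For $\kappa>0$, let $F$ be the inverse of $t\mapsto t+\rho'(t)/\kappa$, so that $F'=\kappa/(\kappa+\rho''(F))\in(0,1)$. We claim that some $\nu\ge0$ and $\kappa\in(0,1]$ satisfy
$$\nu^2=\gamma\,\mathbf E(F-m)^2,\qquad \kappa=1-\gamma\,\mathbf EF', \tag{11}$$
where $F$ and $F'$ are evaluated at $U+\nu\mathsf g$, with $\mathsf g$ independent of $U$.

Let $\kappa_0=(1+\gamma/\inf\rho'')^{-1}$. Apply Brouwer's theorem on $[0,\bar\nu]\times[\kappa_0,1]$ to
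$$(\nu,\kappa)\mapsto\Big(\min\big\{\bar\nu,\sqrt{\gamma\mathbf E(F-m)^2}\big\},\ \big(1+\gamma\mathbf E[(\kappa+\rho''(F))^{-1}]\big)^{-1}\Big).$$
A fixed point satisfies the second equation in (11). The inequality $(F(x)-F(0))^2\le x(F(x)-F(0))$ and integration by parts in $\mathsf g$ then give
$$\gamma\mathbf E(F-m)^2\le(1-\kappa_0)\nu^2+C(1+\nu).$$
For large $\bar\nu$ the cap is inactive, which proves the claim.

The map $f\mapsto F(U-Z[f-m])$ preserves the sphere $\{f\in\mathcal O:\gamma\|f-m\|^2=\nu^2\}$. For centered jointly Gaussian $\xi,\xi'$ of equal variance, Hermite expansion gives
$$\mathbf E(\phi(\xi)-\phi(\xi'))^2\le\mathbf E\phi'(\xi)^2\;\mathbf E(\xi-\xi')^2 .$$
Since $\gamma\mathbf EF'^2\le1-\kappa<1$, the map is a contraction (compare Ref. [14]). Its fixed point satisfies
$$b=F(U-\xi),\qquad \xi=Z[d],\qquad d=b-m. \tag{12}$$

Here $(I+Z^*)d=\kappa d$ and $\gamma\langle\psi,d\rangle=\sigma^2/\tau^2-\kappa$. Equations (9) and (10) now give
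$$X^{\mathsf T}(y-Xb)=\kappa(U-\xi-b)=\rho'(b).$$
This stationarity equation has only one solution in $\mathcal O$, by strong monotonicity. So (12) is the limit of the learner, and $R_\rho=R_*+\nu^2/\gamma$.

If $\nu=0$, then $\eta=F$. In that case $\eta$ is unbounded and $(\log p)''=(\eta'-1)/\tau^2<0$, which proves the last assertion of the theorem. From now on assume $\nu>0$.

We next find the law of $v=G(b-m)$, where $G=(X^{\mathsf T}X+D)^{-1}$ and $D=\operatorname{diag}\rho''(b)$. In the limit, put
$$h=(I+Z^*)v,\qquad k=h-\kappa v,\qquad Q=\frac1{D+\kappa}=\frac{F'}{\kappa}.$$
By (10),
$$v=Q\big(d-\gamma\tau^2\langle\psi,v\rangle\psi-k-Z[h]\big). \tag{13}$$

If $f\in\mathcal O$ is orthogonal to $d$, then $Z[f]$ is independent of $(U,\xi)$. Taking the inner product of (13) with $Z[f]$ gives
$$\langle f,h-v\rangle=-\langle QZ[f],k\rangle-\gamma\,\mathbf EQ\,\langle f,h\rangle .$$
Since $1+\gamma\mathbf EQ=1/\kappa$, this reads $\langle f,k\rangle=-\langle F'Z[f],k\rangle$.

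Let the subscript $\perp$ denote the component orthogonal to $d$, and take $f=k_\perp$. Because $\langle F'Z[k_\perp],d\rangle=0$, we obtain
$$\|k_\perp\|^2\le(\gamma\mathbf EF'^2)^{1/2}\|k_\perp\|^2 .$$
Hence $k_\perp=0$. For some real numbers $c_1,c_2,c_3$, Eq. (13) becomes
$$v=Q\big(c_1d+c_2\psi+c_3\xi-\kappa Z[v_\perp]\big), \tag{14}$$
with $Z[v_\perp]$ independent of $(U,\xi)$. In particular, $\mathbf Ev^4<\infty$.

The key point is that $v_\perp\ne0$. Otherwise $(X^{\mathsf T}X+D)d=\theta d$ for some $\theta>0$. Since $X^{\mathsf T}Xd=\sigma^2\psi-\rho'(b)$, this says
$$(\rho''(b)-\theta)(b-\eta(U))+\sigma^2\psi(U)-\rho'(b)=0 .$$
As $\nu>0$, the pair $(b,U)$ has full support, so the identity holds on all of $\mathbb R^2$. Subtracting it at two values of $U$ shows that $\rho''$ is constant. The left side then has slope $-\theta\ne0$ in $b$, a contradiction.

For small $s>0$, we choose the candidates
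$$A=\{j:\ s\le b_j\le2s,\ \ 1\le v_j\le2\}$$
and delete each with probability $\delta$. Given $U$, the density of $b$ is bounded above, and it is bounded below on compact sets of $(b,U)$. Given $(U,\xi)$, the variable $v$ is a nondegenerate Gaussian by (14). Thus $csP\le|A|\le CsP$ whp, and the boundary of the defining region has probability zero.

It remains to estimate the effect of deletion. We work at finite $P$, condition on data in a whp event, and average over the coins only. Let $\Delta=b^S-b$. Strong convexity gives $|\Delta|\le C|b_S|$, so
$$|\Delta|^2\le Cs^3P,\qquad \mathbf E|\Delta|^2\le C\delta s^3P .$$

Define the nonlinear remainder $n_i=\rho'(b_i+\Delta_i)-\rho'(b_i)-D_{ii}\Delta_i$ for $i\notin S$, and set $n_S=0$. Then $|n_i|\le C\min(|\Delta_i|,|\Delta_i|^{3/2})$. The stationarity equations give
$$\Delta=-G_{\cdot S}G_{SS}^{-1}b_S-(G-G_{\cdot S}G_{SS}^{-1}G_{S\cdot})\,n .$$
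With $v^S=v-G_{\cdot S}G_{SS}^{-1}v_S$, it follows that
$$|b^S-m|^2-|b-m|^2=-2v_S^{\mathsf T}G_{SS}^{-1}b_S-2n^{\mathsf T}v^S+|\Delta|^2. \tag{15}$$
By Lemma 1, the first term has mean at most $(-c\delta+C\delta^{3/2})s^2P$.

For the second term, write
$$v^S=v-\sum_{j\in A}(1_{j\in S}-\delta)\hat v_jG_{\cdot j}-\delta G\hat v_A-G_{\cdot S}(G_{SS}^{-1}v_S-\hat v_S).$$
The last two vectors have mean squared norm at most $C\delta^2sP$. Each coordinate of the sum over $j$ has bounded fourth moment, because $|\hat v_j|\le C$ on $A$ and $\sum_jG_{ij}^2\le C$. The limit of $v$ has a finite fourth moment, so truncation at a slowly growing level splits $v$ into a part with $|\cdot|_4^4\le CP$ and a part of norm $o(\sqrt P)$.

Altogether, $v^S=v^{(1)}+v^{(2)}$ with $\mathbf E|v^{(1)}|_4^4\le CP$ and $\mathbf E|v^{(2)}|^2\le C\delta^2sP+o(P)$. Hölder's inequality yields
$$\mathbf E|n^{\mathsf T}v^S|\le C\,\mathbf E\big[|v^{(1)}|_4|\Delta|^{3/2}+|v^{(2)}||\Delta|\big]\le C(s^{9/4}+\delta^{3/2}s^2)P+o(P).$$

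The mean of (15), divided by $P$, is therefore at most
$$-c\delta s^2+C(\delta^{3/2}s^2+s^{9/4})+o(1).$$
This is negative if we take first $\delta$ and then $s$ small. Finally, $b$ and $b^S$ are observable. By (9), their limiting risks are $R_*+\|b-m\|^2$ and $R_*+\|b^S-m\|^2$, and the second is strictly smaller. ∎

The gains guaranteed by Theorems 1 and 2 are strict, but they may be small. A multiscale coarse graining shows that lossy transformations can also recover the full gap to $R_*$.

**Theorem 3.** *Let $\Sigma=I$ and let $\pi$ have compact support. For every $\epsilon>0$ there is an integer $k$, independent of $P$, and a polynomial-time rule with the following property. The rule ranks the features and replaces them by $k$ averages, each over a top or bottom segment of the ranking. Ridge regression on these averages, with a suitable penalty, has $\limsup R\le R_*+\epsilon$.*

*Proof.* Rank the features by the AMP score $U$. Let $t_0$ be the zero of $\eta$. Define the events $E_t=\{U>t\}$ for $t\ge t_0$ and $E_t=\{U<t\}$ for $t<t_0$. Let $A_t$ be the corresponding top or bottom segment, of size $\lceil P\Pr(E_t)\rceil$. For large $L$, put
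$$\mu(dt)=\frac{\Pr(E_t)^2\,\eta'(t)}{\sigma^2p(t)}\,dt\quad\text{on }[-L,L].$$
Let $t_1,\dots,t_k$ be equally spaced quantiles of $\mu$. Average over each $A_{t_i}$, and take $\lambda=k/(P\mu([-L,L]))$.

In the original coordinates, the ridge fit satisfies
$$b=\Lambda X^{\mathsf T}(y-Xb),\qquad \Lambda=\frac1\lambda\sum_i\frac{1_{A_{t_i}}1_{A_{t_i}}^{\mathsf T}}{|A_{t_i}|^2}.$$
Since $\Lambda$ is positive semidefinite, $|(I+\Lambda X^{\mathsf T}X)^{-1}|\le1+|\Lambda||X|^2$. Hence
$$|b-m|\le(1+|\Lambda||X|^2)\,\big|\Lambda X^{\mathsf T}(y-Xm)-m\big|. \tag{16}$$

Let $P\to\infty$ and then $k\to\infty$. The trace of $\Lambda$ converges to
$$\int_{-L}^L\frac{\Pr(E_t)\,\eta'(t)}{\sigma^2p(t)}\,dt .$$
Compact support makes both $\eta$ and $\Pr(E_t)/p(t)$ bounded, so this integral is bounded uniformly in $L$.

Next, $\mathbf E[\psi\,1_{E_t}]=\operatorname{sign}(t-t_0)\,p(t)$ for $t\ne t_0$. By (9), the vector $\Lambda X^{\mathsf T}(y-Xm)$ therefore converges in $L^2$ to
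$$\int_{-L}^L\operatorname{sign}(t-t_0)\,\eta'(t)\,1_{E_t}\,dt=\eta\big(\max\{-L,\min\{U,L\}\}\big).$$
This tends to $m$ as $L\to\infty$, so (16) makes $|b-m|^2/P$ arbitrarily small. The bound $|b|\le|\Lambda||X||y|$ supplies uniform integrability, and the claim follows. ∎

Taken together, these results explain when lossy processing helps in this model. Deleting a feature moves every remaining coefficient. Whether that move points toward the truth depends on a projection of the feature's column that its own fitted coefficient does not determine. When the learner is suboptimal, the data partly reveal this projection, and some deletions can be recognized as beneficial. Under the assumptions of Theorem 2 and outside the hard phase, a better admissible penalty removes the opportunity only by making the learner Bayes optimal.

Several earlier works find benefits from discarding data. Turgeman and Tirer [15] prove that dimension reduction improves a plug-in classifier for a Gaussian mixture, using a projection learned from additional unlabeled samples. References [3,16,17] identify settings in which removing samples helps. Wu and Xu [18] optimize ridge weights given knowledge of the coefficient covariance. Our rules need no additional data or feature-specific knowledge, and Theorems 1 and 2 give necessary and sufficient conditions for a gain.

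The role of log-concavity comes from Celentano and Montanari [19]; Ref. [20] treats rotationally invariant designs. Under a width condition on the penalty, symmetric convex regularization stays bounded away from $R_*$ when $p$ is not log-concave. For compactly supported priors, Theorem 3 shows that plain ridge regression crosses this barrier once the features are coarse grained. Averaging features before a penalized fit is an older idea [21], but we know of no earlier optimality result of this kind for it.

Our analysis assumes Gaussian features and known population parameters. Theorem 2 does not cover correlated features or nonsmooth penalties such as the lasso, and we have not determined the best risk that deletion can attain. The rules of Theorems 2 and 3 use message passing as a guide, so they establish what coarse graining can achieve rather than offering a cheaper estimator. It remains open whether the same converse holds for kernel methods and neural networks.
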